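\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1} ---}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Capacity of the Noiseless Bosonic Wiretap Channel Against an Eavesdropper with Bounded Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much secret information a lossy optical link can carry depends on what the eavesdropper can do with the light she collects. The privacy capacity of the noiseless (pure-loss) bosonic wiretap channel is known when she can preserve that light indefinitely. Here the capacity is found, for uniformly distributed messages and a mean photon-number constraint, when she may process her light arbitrarily and keep unlimited classical data, but retain only $q$ nats of quantum memory per channel use. For one mode the answer is a closed form, valid for every $q$. At transmissivity above one half, it equals the known capacity when $q$ is at least the entropy of her thermal state, and is strictly larger otherwise. The capacity is also found for finitely many parallel modes, none of which favors the eavesdropper, and it is superadditive. The proof uses no conjecture. It rests on an entropy inequality for partial heterodyne detection and a rank-constrained moment inequality for coherent states.
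\end{abstract}

\section{Motivation and History}

Light that fails to reach the receiver of an optical link may reach an eavesdropper instead. In the simplest model, Alice's mode meets vacuum at a beam splitter of transmissivity $\eta$, Bob gets the transmitted mode, and Eve gets the reflected one. Let $g(x)\equiv(x+1)\ln(x+1)-x\ln x$. Guha, Shapiro and Erkmen \cite{gse} showed, assuming a minimum output entropy conjecture, that for $\eta>1/2$ and $\bar N$ photons per use the privacy capacity is
\begin{equation}
C_p=g(\eta\bar N)-g((1-\eta)\bar N)\ \mbox{nats/use}.
\label{old}
\end{equation}
Wilde and Qi \cite{wq} proved (\ref{old}) without the conjecture. More recent preprints give a proof of the Entropy Photon-Number Inequality of \cite{gse} at finite energy \cite{epni}, a strong converse for the unconstrained quantum capacity of this channel \cite{wilde}, and the quantum capacity at low thermal noise \cite{pir,zhuang}. In these capacity results the environment keeps its entire quantum state.

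Keeping that state is demanding. An Eve who heterodynes a Gaussian ensemble of coherent states learns only $\ln[1+(1-\eta)\bar N]$ nats, and no other measurement on that ensemble does better \cite{holevo}. Gaps of this kind underlie quantum data locking \cite{dhlst}. Guha {\em et al.}\ \cite{enigma} defined locking capacities, for an Eve who must measure everything, and showed that coherent-state codes can exceed (\ref{old}) by at most one nat. Winter \cite{winterlock} found large locking gains for other channels and asked about the bosonic one. Lupo and Lloyd \cite{ll} obtained a gain of one bit at high energy, by recycling a key between rounds during which Eve's memory decays completely. Secrecy against measurements, however, need not survive when Eve keeps a quantum system \cite{krbm}. The bounded quantum storage model \cite{dfss} covers the ground between these extremes, and we know of no earlier determination of the bosonic wiretap capacity there.

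In this paper we find that capacity for uniform messages. Put
\begin{equation}
\phi(x)\equiv x\ln(1+1/x)=g(x)-\ln(1+x),
\end{equation}
which increases strictly from $\phi(0)=0$ toward $1$. If Eve retains at most $q$ nats of quantum memory per use and $1/2<\eta<1$, we show that
\begin{equation}
C(q)=g(\eta\bar N)-\ln[1+(1-\eta)\bar N]-\phi(x),\qquad x=\min\{g^{-1}(q),(1-\eta)\bar N\}.
\label{new}
\end{equation}
For $\eta\le1/2$ the capacity is zero. Thus (\ref{old}) is the capacity exactly when $q\ge g((1-\eta)\bar N)$. Below this threshold, $q$ nats of memory cost Alice and Bob only $q-\ln(1+x)$ nats of rate. For example, take $\eta=0.6$, $\bar N=10$ and two stored qubits per use. Then (\ref{new}) gives $0.568$ nats/use, (\ref{old}) gives $0.369$, and the crude estimate $C(0)-q$ is negative. Equation~(\ref{new}) is the one-mode case of the theorem in Sec.~III. The two inequalities on which that theorem depends are proved in Secs.~IV and~V.

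\section{Quantum Wiretap Channel with Bounded Memory}

Wyner's wiretap channel \cite{wyner} was carried over to quantum outputs in \cite{devetak,cwy}. We keep that setting and limit only Eve's storage. A {\em $q$-attack} on $n$ channel uses is any quantum instrument, acting jointly on Eve's outputs $E^n$, that produces a classical record $Z$ of any size and a quantum system $Q$ with $\dim Q\le e^{nq}$. The instrument may depend on the code and may use unlimited workspace.

A code assigns an $n$-use input state $\hat\rho_m$, possibly mixed and entangled across uses, to each message $m\in{\cal M}$, and specifies a decoding measurement on Bob's outputs $B^n$. There is no shared key and no public discussion. With $M$ uniform on $\cal M$, we require the following.
\begin{enumerate}
\item The mean total input photon number is at most $n\bar N$.
\item Bob's error probability is at most $\epsilon$.
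\item $I(M;ZQ)\le\epsilon$ for every $q$-attack.
\end{enumerate}
The capacity $C(q)$ is the supremum of the rates $\liminf_n n^{-1}\ln|{\cal M}|$ attainable with $\epsilon\to0$. Condition 3 bounds Eve's accessible information when $q=0$, and her Holevo information when $q=\infty$. In \cite{gse}, secrecy is described in words through measurements and then formalized through the Holevo information. These are the two ends of our scale.

We write $S$ for von Neumann entropy. If two states of $M$ and an arbitrary system $X$ differ by at most $\delta\le1$ in trace norm, their conditional entropies satisfy \cite{wintercont}
\begin{equation}
|\Delta S(M|X)|\le\delta\ln|{\cal M}|+g(\delta).
\label{afw}
\end{equation}
In particular, a continuous record can be quantized with an arbitrarily small change in $I(M;ZQ)$, so condition 3 is the same for finite and for continuous $Z$.

Uniformity of $M$ is essential for rates above (\ref{old}). Two states can be optimally distinguished without any memory, so secrecy under every prior would make all of Eve's states close in trace norm. By (\ref{afw}) her Holevo information would then be $o(n)$, and the $q=\infty$ converse below would apply.

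\section{Noiseless Bosonic Wiretap Channel}

Each channel use consists of $k$ modes, indexed by $s$. A passive splitter, with vacuum at its other inputs, sends a share $\eta_s$ of mode $s$ to Bob and a share $\zeta_s$ to Eve, where $\eta_s+\zeta_s\le1$. On coherent states,
\begin{equation}
|\alpha_s\rangle\mapsto|\sqrt{\eta_s}\,\alpha_s\rangle_B\,|\sqrt{\zeta_s}\,\alpha_s\rangle_E .
\end{equation}
The model of \cite{gse} has $\zeta_s=1-\eta_s$. We call the $n$ copies of mode $s$ in a block {\em group $s$}.

Given photon numbers $N_s\ge0$, put $y_s=\zeta_sN_s$, and define the {\em memory allocation} $\{x_s\}$ by choosing a level $x\in[0,\max_sy_s]$ such that
\begin{equation}
x_s=\min\{x,y_s\},\qquad \sum_sg(x_s)=\min\Big\{q,\sum_sg(y_s)\Big\}.
\label{fill}
\end{equation}
The solution is unique, and hence by compactness it is continuous in $q$ and $\{y_s\}$.

\head{Theorem} Let $0<\bar N<\infty$ and $0\le q\le\infty$. Suppose that $0<\zeta_s\le\eta_s$ for every $s$, with $\zeta_s<\eta_s$ for at least one $s$. Then
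\begin{equation}
C(q)=\max_{N_s\ge0,\ \sum_sN_s\le\bar N}\ \sum_{s=1}^k\big[g(\eta_sN_s)-\ln(1+y_s)-\phi(x_s)\big]\ \mbox{nats/use}.
\label{main}
\end{equation}
This capacity is achieved by randomized coherent-state encoding, with an error probability that vanishes uniformly over messages. It does not increase if condition 3 is relaxed to a leakage of $o(n)$. If instead $\zeta_s\ge\eta_s$ for every $s$, then $C(q)=0$.

\medskip
The capacity is superadditive. A mode with $\eta_s=\zeta_s=1/2$ has zero capacity alone. Place it beside the mode of (\ref{new}), with $q<g((1-\eta)\bar N)$, and double both the photon budget and Eve's memory. The choice $N_1=N_2=\bar N$ in (\ref{main}) then exceeds (\ref{new}) by $\phi(\bar N/2)-\phi(g^{-1}(q))>0$.

\subsection{Two Inequalities}

The converse uses {\em partial heterodyning}. Eve splits off a share $\theta_s$ of each mode in group $s$, heterodynes it, and keeps the rest. Call the outcomes $V$ and the kept modes $E'$. When her group $s$ has mean photon number $ny_s$, and $0\le x_s\le y_s$, she sets
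\begin{equation}
1+\theta_sy_s=\frac{1+y_s}{1+x_s},\qquad c_s=\frac{\sqrt{\theta_s(1-\theta_s)}\,y_s}{1+\theta_sy_s},\qquad a_s=\frac{1-\theta_s}{(1+\theta_sy_s)^2},
\label{theta}
\end{equation}
with $\theta_s=1$ if $y_s=0$. She then displaces each kept mode by $-c_s$ times its heterodyne outcome.

Averaged over outcomes, this takes a coherent amplitude $\beta$ to $\sqrt{a_s}\,\beta$ plus circular Gaussian noise of variance $c_s^2$. Let $\hat N_s$ and $\hat R_s$ be the total photon numbers of her group $s$ before and after the operation. The usual moment formulas for loss followed by additive noise give
\begin{align}
\langle\hat R_s\rangle&=n(a_sy_s+c_s^2)=nx_s,\label{mean}\\
\Var\hat R_s&=a_s^2\Var\hat N_s+a_s(1-a_s+2c_s^2)ny_s+nc_s^2(1+c_s^2).\label{var}
\end{align}

\head{Proposition 1} Let $0<\zeta_s\le\eta_s$. Consider any finite ensemble of $n$-use inputs, labeled by $M$, whose group $s$ has mean photon number $nN_s<\infty$. For any $x_s\in[0,y_s]$, the partial heterodyning (\ref{theta}) satisfies
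\begin{equation}
I(M;B^n)-I(M;VE')\le n\sum_s\big[g(\eta_sN_s)-\ln(1+y_s)-\phi(x_s)\big].
\label{prop1}
\end{equation}

For the direct part, fix $N_s>0$, take $\{x_s\}$ from (\ref{fill}), and write
\[
\chi_B=\sum_sg(\eta_sN_s),\qquad \chi_E=\sum_sg(y_s),\qquad J=\sum_s[\ln(1+y_s)+\phi(x_s)].
\]
Draw the amplitude vectors $\alpha_s\in\mathbb C^n$ independently. Each is circular Gaussian with variance $N_s$ per mode, conditioned on $\big|\|\alpha_s\|^2-nN_s\big|\le n^{3/4}$. Let ${\cal H}_s$ be the subspace of Eve's group $s$ on which $|\hat N_s-ny_s|\le2n^{3/4}$, and let ${\cal H}=\bigotimes_s{\cal H}_s$ have dimension $d$. Let $|\psi\rangle=\bigotimes_s|\psi_s\rangle$ be the normalized projection of Eve's coherent state onto $\cal H$. By the Poisson tail bound, the projection removes a weight $e^{-\Omega(\sqrt n)}$.

The $n$-mode states with at most $nt$ photons span at most $e^{ng(t)}$ dimensions, because thermal states maximize entropy. Also, the conditioning above has probability tending to one, and the logarithm of a thermal state is affine in photon number. Hence
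\begin{equation}
\dim{\cal H}_s\le e^{ng(y_s)+o(n)},\qquad d\le e^{n\chi_E+o(n)},\qquad \big\|\Ex|\psi\rangle\langle\psi|\big\|_\infty\le e^{-n\chi_E+o(n)}.
\label{typ}
\end{equation}
The same statements hold for Bob, with $\eta_sN_s$ and $\chi_B$ in place of $y_s$ and $\chi_E$.

\head{Proposition 2} Fix $q>0$ and $p=1+\gamma$ with $0<\gamma<1$. Let $D_n\le e^{nq+o(n)}$, with no restriction if $q=\infty$. Uniformly over operators $\hat A\ge0$ on $\cal H$ of rank at most $D_n$,
\begin{equation}
\Ex\langle\psi|\hat A|\psi\rangle^p\le e^{n\Gamma+o(n)}\Tr\hat A^p,\qquad \Gamma\equiv\gamma J-p\chi_E+k\gamma^2/2 .
\label{prop2}
\end{equation}

\subsection{Proof of the Converse}

If $\zeta_s\ge\eta_s$ for all $s$, Eve attenuates her light to Bob's level and applies his decoder. This is a $0$-attack, so $C(q)=0$ by Fano's inequality.

In the main case, denote the right side of (\ref{main}) by $F(\eta,\zeta,q)$. It is continuous, and constant for large $q$, so we may assume $q<\infty$. Take a sequence of codes with error $o(1)$ and leakage $o(n)$, and fix $0<\delta<\min_s\zeta_s$. A mean constraint allows the photon number to fluctuate widely, whereas Eve's memory has a fixed size. She therefore starts by estimating the photon number.

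{\em Step 1: a preliminary measurement.} Eve heterodynes a share $\delta_s=\delta/\zeta_s$ of each of her modes, which is a share $\delta$ of the input. Call the outcome $U$. Given $U=u$, the unmeasured share $1-\delta$ of the input carries a new ensemble labeled by $M$. It reaches Bob and Eve with shares
\[
\eta_s'=\eta_s/(1-\delta),\qquad\zeta_s'=(\zeta_s-\delta)/(1-\delta),
\]
which satisfy $0<\zeta_s'\le\eta_s'$ and $\eta_s'+\zeta_s'\le1$. Let $nN_s(u)$ be the mean photon numbers of this ensemble. Since $\Ex\sum_sN_s(U)\le(1-\delta)\bar N$, Markov's inequality gives
\begin{equation}
\Pr\Big[\sum_sN_s(U)\le\bar N\Big]\ge\delta.
\label{good}
\end{equation}

Suppose that Eve's group $s$ held $j$ photons. The number $i$ that she splits off is binomial with parameters $(j,\delta_s)$. Given $i$, the statistic $\|U_s\|^2$ is gamma distributed with mean and variance $n+i$. So $(1-\delta_s)(\|U_s\|^2-n)/\delta_s$ estimates her remaining photon number $j-i$ with mean-squared error
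\[
\frac{(1-\delta_s)j}{\delta_s}+\frac{(1-\delta_s)^2(n+\delta_sj)}{\delta_s^2}\le\frac{n+2j}{\delta^2}.
\]
Writing $\hat N_s$ for that remaining number, we get $\Ex\Var(\hat N_s|U)=O(n)$.

{\em Step 2: storage.} Given $u$, Eve sets $y_s=\zeta_s'N_s(u)$ and computes (\ref{fill}) with $(1-\delta)q$ in place of $q$. She performs the partial heterodyning and displacement (\ref{theta}). She then tests whether $\hat R_s\le n(x_s+\Delta)$ for all $s$, where $\Delta=g^{-1}(\delta q/k)$. She stores the projected state if the test succeeds, and vacuum otherwise. Because $g$ is subadditive,
\[
\ln\dim Q\le n\sum_sg(x_s+\Delta)\le n(1-\delta)q+nkg(\Delta)=nq .
\]
Thus Steps 1 and 2 form a $q$-attack with $Z=(U,V)$.

{\em Step 3: choosing an outcome.} Consider three nonnegative functions of $u$: the deficit $\ln|{\cal M}|-S(M|VQ,U=u)$, Bob's conditional error probability, and $\sum_s\Var(\hat N_s|U=u)$. Their means are $o(n)$, $o(1)$ and $O(n)$. By (\ref{good}) and Markov's inequality, there is a $u$ with $\sum_sN_s(u)\le\bar N$ at which each is at most $4/\delta$ times its mean. Condition on this $u$.

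Now $c_s^2\le x_s\le\bar N$ by (\ref{mean}), so (\ref{var}) gives $\Var\hat R_s=O(n)$. If $q>0$, the test fails with probability $O(1/n)$, by Chebyshev's inequality. If $q=0$, the kept modes are in vacuum and it never fails. By the gentle measurement lemma, the states of $MVQ$ and of the displaced $MVE'$ differ by $o(1)$ in trace norm. Inequality (\ref{afw}) and Fano's inequality therefore give
\[
S(M|VE')\ge(1-o(1))\ln|{\cal M}|-o(n),\qquad S(M|B^n)\le o(1)\ln|{\cal M}|+\ln2 .
\]
The difference of these two entropies is the left side of (\ref{prop1}). Hence $\limsup_n n^{-1}\ln|{\cal M}|\le F(\eta',\zeta',(1-\delta)q)$. Letting $\delta\to0$ proves the converse. \done

\subsection{Proof of Achievability}

We first show that the index of a random codeword is unpredictable after every $q$-attack, and then hash it with a short secret seed. Pairing an uncertainty relation with an extractor is familiar from \cite{dfss,fhs,winterlock}. To treat all attacks at once we use symmetrization, as in proofs of restricted isometry \cite{rv}. Two published results are needed.

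{\em Matrix Bernstein inequality} \cite[Thm.~6.1.1]{tropp}. Independent, zero-mean, $d\times d$ Hermitian matrices with $\|\hat X_w\|_\infty\le1$ satisfy
\begin{equation}
\Ex\Big\|\sum_w\hat X_w\Big\|_\infty\le\Big(2\ln(2d)\,\Big\|\sum_w\Ex\hat X_w^2\Big\|_\infty\Big)^{1/2}+\tfrac13\ln(2d).
\label{bern}
\end{equation}

{\em Trevisan's extractor} \cite[Cor.~5.4]{dpvr}. There is a function ${\rm Ext}(W,T)$, with an $\ell$-bit input $W$, a $b$-bit output, and a seed $T$ of $O(\log^2(\ell/\epsilon)\log b)$ bits, that has the following property. Suppose that $\hat\rho^{WX}\le2^{-h}\hat I\otimes\hat\sigma^X$ for some state $\hat\sigma^X$, where $h\ge b+O(\log(b/\epsilon))$, and that $T$ is uniform and independent of $WX$. Then ${\rm Ext}(W,T)$ is within trace distance $\epsilon$ of being uniform and independent of $TX$.

\medskip
By continuity, and because security at $q$ implies security at every smaller value, we may assume $q>0$, $N_s>0$, $\sum_sN_s<\bar N$ and $\chi_B>J$. The theorem's hypothesis gives $\chi_B>\chi_E$. Choose $R_0$, $\gamma\in(0,1)$, $R_1$ and $R$ with
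\begin{equation}
\chi_E<R_0<\chi_B,\qquad 4\gamma\chi_E<R_0-\chi_E,\qquad 0<R<R_1<R_0-J-k\gamma/2 .
\label{rates}
\end{equation}
It suffices to achieve $R$, which can be arbitrarily close to $\chi_B-J$. The code has a main block of $n$ uses and a seed block of $n_0=\lceil\sqrt n\,\rceil$ uses. Put $D_n=\min\{d,e^{(n+n_0)q}\}$.

{\em Step 1: the codebook.} Let $L=e^{nR_0+O(1)}$ be a power of two. Draw $2L$ independent codewords from the ensemble of Sec.~III-A, and let $|\psi_w\rangle$ be their projected states at Eve. For large $n$ every codeword meets the photon constraint.

Let $\cal A$ be the set of $\hat A\ge0$ on $\cal H$ with rank at most $D_n$ and $\Tr\hat A^p\le1$. For such $\hat A$ we have $\langle\psi|\hat A|\psi\rangle\in[0,1]$, and $\Tr\hat A\le d^\gamma$ by H\"older's inequality. The map $t\mapsto t^p$ is $p$-Lipschitz on $[0,1]$. With independent random signs $\varepsilon_w$, Proposition~2, symmetrization and the contraction principle \cite[Ch.~4 and 6]{lt} give
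\begin{align}
\Ex\sup_{\hat A\in\cal A}\frac1{2L}\sum_w\langle\psi_w|\hat A|\psi_w\rangle^p
&\le e^{n\Gamma+o(n)}+\frac pL\,\Ex\sup_{\hat A\in\cal A}\sum_w\varepsilon_w\langle\psi_w|\hat A|\psi_w\rangle\nonumber\\
&\le e^{n\Gamma+o(n)}+\frac{p\,d^\gamma}L\,\Ex\Big\|\sum_w\varepsilon_w|\psi_w\rangle\langle\psi_w|\Big\|_\infty .
\end{align}
By (\ref{typ}) and (\ref{bern}), the last term is at most $\exp\{n[\gamma\chi_E-(R_0+\chi_E)/2]+o(n)\}$. By (\ref{rates}), the bracket is below $-p\chi_E\le\Gamma$.

Bob uses the square-root measurement on his projected codewords. By \cite[Lemma 2]{hn} and his version of (\ref{typ}), its expected error probability is at most $o(1)+8Le^{-n\chi_B+o(n)}=o(1)$. Markov's inequality yields a codebook that meets both expectation bounds within a factor of three. Keep its $L$ most reliable words. Each is then decoded with error $o(1)$, and
\begin{equation}
\frac1L\sum_{w=1}^L\langle\psi_w|\hat A|\psi_w\rangle^p\le e^{n\Gamma+o(n)}\Tr\hat A^p
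\quad\mbox{for all $\hat A\ge0$ of rank at most $D_n$}.
\label{emp}
\end{equation}

{\em Step 2: Eve's uncertainty.} Let $W$ be uniform. Apply to $|\psi_W\rangle$ any instrument on $\cal H$ with finite record and $\dim Q\le e^{(n+n_0)q}$. (For $q=\infty$ it is enough to consider the identity.) Revealing the Kraus index only helps Eve, so we may suppose that each outcome $z$ has a single Kraus operator $\hat K_z$, of rank at most $D_n$. Define
\[
|f_{wz}\rangle=\hat K_z|\psi_w\rangle/\sqrt L,\qquad \hat\sigma_z=\hat K_z\hat K_z^\dagger/d,\qquad \mu_{wz}=\langle f_{wz}|\hat\sigma_z^{-\gamma/p}|f_{wz}\rangle,
\]
with inverses taken on the support. Since $\sum_z\Tr\hat K_z^\dagger\hat K_z=d$, the operator $\hat\sigma=\bigoplus_z\hat\sigma_z$ is a state of $ZQ$. Moreover, $\mu_{wz}=L^{-1}d^{\gamma/p}\langle\psi_w|(\hat K_z^\dagger\hat K_z)^{1/p}|\psi_w\rangle$. Applying (\ref{emp}) for each $z$ gives
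\begin{equation}
\sum_{w,z}\mu_{wz}^p\le L^{-\gamma}d^pe^{n\Gamma+o(n)}\le e^{-n\gamma(R_0-J-k\gamma/2)+o(n)}.
\label{renyi}
\end{equation}

We convert this R\'enyi bound into a min-entropy bound by the usual spectral truncation. Let $|f'_{wz}\rangle$ be the projection of $|f_{wz}\rangle$ onto the eigenspaces of $\hat\sigma_z$ with eigenvalue at least $(e^{nR_1}\mu_{wz})^p$. Then
\[
\langle f'_{wz}|\hat\sigma_z^{-1}|f'_{wz}\rangle\le e^{-nR_1},\qquad \|f_{wz}-f'_{wz}\|^2\le e^{n\gamma R_1}\mu_{wz}^p .
\]
The first inequality says that $|f'_{wz}\rangle\langle f'_{wz}|\le e^{-nR_1}\hat\sigma_z$. The second has an exponentially small sum over $w$ and $z$, by (\ref{rates}) and (\ref{renyi}). So the state of $WZQ$ is exponentially close, uniformly over instruments, to a normalized state that is classical on $W$ and bounded by $2e^{-nR_1}\hat I\otimes\hat\sigma$.

Take the extractor with $b=\lfloor nR/\ln2\rfloor$ and $\epsilon=n^{-2}$. Its seed has $O(\log^3n)$ bits. Provided the instrument does not depend on $T$, the output ${\rm Ext}(W,T)$ is within $O(n^{-2})$ of being uniform and independent of $TZQ$. This remains true when $|\psi_W\rangle$ is replaced by Eve's actual coherent state.

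{\em Step 3: hiding the seed.} Draw a second codebook, of length $n_0$ and rate $R_0$, and divide it into equal bins, one for each seed value. Alice sends a uniformly chosen word from bin $T$. Each bin has $L_0=e^{n_0R_0-o(n_0)}$ words. By (\ref{typ}), (\ref{bern}) and $\|\cdot\|_1\le d\|\cdot\|_\infty$, all at length $n_0$,
\[
\Ex\Big\|\frac1{L_0}\sum_{w\in{\rm bin}}|\psi_w\rangle\langle\psi_w|-\Ex|\psi\rangle\langle\psi|\Big\|_1\le e^{-n_0(R_0-\chi_E)/2+o(n_0)} .
\]
Hence there is a codebook for which Bob recovers $T$ with error $o(1)$, while Eve's seed block is, on average over $T$, within $o(n^{-2})$ of a fixed state. Replace it by that state. A joint attack on both blocks then becomes an instrument on the main block that does not depend on $T$, and Step 2 applies.

{\em Step 4: sending a message.} Given $m$, Alice draws $T$ uniformly, and then draws $W$ uniformly from $\{w:{\rm Ext}(w,T)=m\}$, or arbitrarily if this set is empty. Bob decodes $W$ and $T$ and applies ${\rm Ext}$. By the extractor property with trivial $X$, the resulting law of $(M,W,T)$ is within $n^{-2}$ in total variation of the law in which $W$ and $T$ are independent and uniform and $M={\rm Ext}(W,T)$.

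Bob's error probability is therefore $o(1)$. For every $q$-attack, the state of $ZQ$ given $m$ is, on average over $m$, within $O(n^{-2})$ of a state that does not depend on $m$. Discarding the less reliable half of the messages makes the maximal error $o(1)$ and at most doubles this average. Finally, (\ref{afw}) gives $I(M;ZQ)=O(1/n)$. The rate tends to $R$. \done

\section{The Partial-Heterodyne Entropy Inequality}

\subsection{Entropy Under Loss}

Let ${\cal L}_t$ be the pure-loss channel on $\ell$ modes with transmissivities $t=(t_1,\ldots,t_\ell)$. We begin with a standard consequence of strong subadditivity.

\head{Lemma 1} If $t_j\le t_j'$ and $t_j+t_j'\le1$ for all $j$, then $S({\cal L}_t\hat\rho)\le S({\cal L}_{t'}\hat\rho)$ for every finite-energy state $\hat\rho$.

\head{Proof} Split off shares $t$, $t$ and $t'-t$ of the input, and call them $X_1$, $X_2$ and $Y$. Weak monotonicity gives $S(X_1Y)+S(X_2Y)\ge S(X_1)+S(X_2)$. Each $X_i$ is in the state ${\cal L}_t\hat\rho$. Each $X_iY$ is unitarily equivalent to ${\cal L}_{t'}\hat\rho$ together with vacuum. \done

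\subsection{Entropy Under Partial Heterodyning}

Let $\hat e_j$ be the annihilation operators of the $\ell$ modes, and $\hat n_j=\hat e_j^\dagger\hat e_j$. Heterodyning shares $\theta\in[0,1]^\ell$ of a state $\hat\sigma$ leaves the unnormalized states
\[
\hat\sigma_v=\hat K_v\hat\sigma\hat K_v^\dagger,\qquad \hat K_v=e^{-\|v\|^2/2}\prod_j(1-\theta_j)^{\hat n_j/2}e^{\sqrt{\theta_j}\,\bar v_j\hat e_j},
\]
relative to the measure ${\rm d}^{2\ell}v/\pi^\ell$. The joint entropy of the outcome and the kept modes is
\[
S_\theta(\hat\sigma)\equiv-\int\frac{{\rm d}^{2\ell}v}{\pi^\ell}\,\Tr\hat\sigma_v\ln\hat\sigma_v .
\]
For vacuum this equals $\ell$. For squeezed pure states it can be arbitrarily large. After 3~dB of loss, however, no state gains more entropy than vacuum does.

\head{Lemma 2} If $\hat\sigma={\cal L}_{1/2}\hat\rho$ for a finite-energy $\ell$-mode state $\hat\rho$, then
\begin{equation}
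S_\theta(\hat\sigma)\le S(\hat\sigma)+\ell\qquad\mbox{for all }\theta\in[0,1]^\ell .
\label{phi}
\end{equation}

\head{Proof} We turn the measurement on gradually and differentiate. This is in the spirit of the entropy flows of \cite{ks} and of stochastic localization \cite{eldan}.

Assume first that $\hat\rho$ is supported on, and positive definite on, the finite-dimensional space with at most $K$ photons in total. The same is then true of $\hat\sigma$, and each $\hat e_j$ acts nilpotently on this space. For $0\le t<1$ and $\xi\in\mathbb C^\ell$ define
\[
\hat\tau=\hat G\hat\sigma\hat G^\dagger,\qquad \hat G=\prod_j(1-t\theta_j)^{\hat n_j/2}e^{\bar\xi_j\hat e_j},\qquad f(t,\xi)=\Tr\hat\tau\ln\hat\tau .
\]
Both $\hat\tau$ and $\hat\tau^{-1}$ are polynomials in $(\xi,\bar\xi)$ with coefficients smooth in $t$. Thus $f$ and its derivatives grow at most polynomially, and we may differentiate under Gaussian integrals.

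Let $\Ex_t$ average over independent circular Gaussian $\xi_j$ of variance $t\theta_j$. For the shares $t\theta$ we have $\hat\sigma_v=e^{-\|v\|^2}\hat\tau$ at $\xi_j=\sqrt{t\theta_j}\,v_j$. The outcome has second moment $\ell+t\nu$, where $\nu=\sum_j\theta_j\Tr\hat n_j\hat\sigma$. Therefore
\begin{equation}
S_{t\theta}(\hat\sigma)=\ell+t\nu-\Ex_tf .
\label{flow}
\end{equation}

Put $h_j=\theta_j/(1-t\theta_j)$. Direct differentiation gives
\[
\partial_t\hat\tau=-\tfrac12\sum_jh_j\{\hat n_j,\hat\tau\},\qquad
\partial_{\bar\xi_j}\hat\tau=\frac{\hat e_j\hat\tau}{\sqrt{1-t\theta_j}},\qquad
\partial_{\xi_j}\hat\tau=\frac{\hat\tau\hat e_j^\dagger}{\sqrt{1-t\theta_j}} .
\]
Write $\hat\tau=\sum_a\tau_a|a\rangle\langle a|$, and set $\omega_{ab}=\ln(\tau_b/\tau_a)$ and $P_{ab}=\tau_a\sum_jh_j|\langle b|\hat e_j|a\rangle|^2$. By the heat equation,
\begin{equation}
\frac{\rm d}{{\rm d}t}\Ex_tf=\Ex_t\Big[\partial_tf+\sum_j\theta_j\partial_{\xi_j}\partial_{\bar\xi_j}f\Big]
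=\Ex_t\sum_{a,b}P_{ab}\Big[\omega_{ab}+\frac{\omega_{ab}}{e^{\omega_{ab}}-1}\Big].
\label{deriv}
\end{equation}
The first term in the last bracket comes from
\begin{equation}
\sum_jh_j\Tr\big[(\hat e_j\hat\tau\hat e_j^\dagger-\tfrac12\{\hat n_j,\hat\tau\})(\ln\hat\tau+1)\big]=\sum_{a,b}P_{ab}\,\omega_{ab}.
\label{loss}
\end{equation}
The second comes from the derivative of the logarithm, which multiplies matrix elements by $(\ln\tau_b-\ln\tau_a)/(\tau_b-\tau_a)$. The bracket equals $\omega/2+(\omega/2)\coth(\omega/2)$, and so it is at least $1+\omega/2$.

The constant $1$ contributes $\Ex_t\sum_jh_j\Tr\hat n_j\hat\tau=\nu$, because $\Ex_t\hat\tau={\cal L}_{1-t\theta}\hat\sigma$. We claim that (\ref{loss}) is nonnegative. It is the rate at which $\Tr\hat\tau\ln\hat\tau$ changes when each mode $j$ suffers further loss at rate $h_j$. The measured light is a share $t\theta_j/2$ of the original input, and we may regard it as having been split off and measured first. So $\hat\tau$ is proportional to ${\cal L}_{t'}\hat\rho'$, where $\hat\rho'$ is the conditional state of the remaining input and $t_j'=(1-t\theta_j)/(2-t\theta_j)\le1/2$. By Lemma~1, further loss cannot raise the entropy of this state, which proves the claim.

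It follows that (\ref{deriv}) is at least $\nu$. Hence (\ref{flow}) never exceeds its initial value $S(\hat\sigma)+\ell$.

For general $\hat\rho$, take states of the above kind that converge to $\hat\rho$ in trace norm with bounded energy. Normalized truncations of $\hat\rho$, mixed with a vanishing amount of a truncated thermal state, will do. Let $t\uparrow1$ along the same sequence. The right side of (\ref{phi}) converges, since entropy is continuous at bounded energy \cite{wintercont}. Each $\hat\sigma_v$ converges in trace norm and has trace at most one. On such operators $-\Tr\hat\sigma_v\ln\hat\sigma_v$ is nonnegative and lower semicontinuous, so Fatou's lemma gives (\ref{phi}). \done

\subsection{Proof of Proposition 1}

The hypotheses imply $\zeta_s\le1/2$, so each of Eve's states $\hat\rho_m^E$ is an output of ${\cal L}_{1/2}$. Lemmas 2 and 1 give
\begin{equation}
S_\theta(\hat\rho_m^E)\le S(\hat\rho_m^E)+nk\le S(\hat\rho_m^B)+nk .
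\label{each}
\end{equation}

For the average state $\hat\rho$ we compare relative entropies, as in \cite{wq}. Let $\hat\omega$ be the product thermal input with photon numbers $N_s$. Then
\[
D(\hat\rho^B\|\hat\omega^B)=n\sum_sg(\eta_sN_s)-S(\hat\rho^B).
\]
Under $\hat\omega$, an outcome in group $s$ is Gaussian with variance $1+\theta_sy_s$. Its displaced kept mode is independent of it, and thermal with mean $x_s$. The logarithm of this joint state is affine in the quantities $\|V_s\|^2$ and $\hat R_s$. Their means are $n(1+\theta_sy_s)$ and $nx_s$ under both $\hat\rho$ and $\hat\omega$, by (\ref{mean}). (Any modes of zero mean photon number are in vacuum under both.) Hence
\[
D(\hat\rho^{VE'}\|\hat\omega^{VE'})=n\sum_s[1+\ln(1+\theta_sy_s)+g(x_s)]-S_\theta(\hat\rho^E).
\]
Bob can simulate $VE'$, so the second relative entropy is at most the first. By (\ref{theta}), $\ln(1+\theta_sy_s)+g(x_s)=\ln(1+y_s)+\phi(x_s)$. Thus
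\[
S(\hat\rho^B)-S_\theta(\hat\rho^E)\le n\sum_s[g(\eta_sN_s)-\ln(1+y_s)-\phi(x_s)]-nk .
\]
Adding the ensemble average of $S_\theta(\hat\rho_m^E)-S(\hat\rho_m^B)$, which is at most $nk$ by (\ref{each}), gives (\ref{prop1}). \done

\section{The Rank-Constrained Moment Inequality}

Let $1<r\le p<\infty$. Say that a bounded family of vectors $|\psi\rangle$ in a finite-dimensional space, indexed by a $\sigma$-finite measure space, has {\em constant $\kappa$} if
\begin{equation}
\big\|\langle\psi|\hat A|\psi\rangle\big\|_{L^p}\le\kappa\|\hat A\|_r\qquad\mbox{for all }\hat A\ge0,
\label{const}
\end{equation}
where $\|\cdot\|_r$ is the Schatten norm. De Palma \cite[Thm.~6 and Remark 5]{dp} proved that the one-mode coherent states, with measure ${\rm d}^2\alpha/\pi$, obey (\ref{const}) with
\begin{equation}
\kappa_r^p=\sup_{0\le u<1}\frac{(1-u^r)^{p/r}}{p(1-u)} .
\label{dep}
\end{equation}
The same then holds for their projections onto any finite set of number states. To pass to many modes we adapt King's argument for entanglement-breaking channels \cite{king}.

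\head{Lemma 3} If two families have constants $\kappa_1$ and $\kappa_2$ for the same $(r,p)$, then their tensor product has constant $\kappa_1\kappa_2$.

\head{Proof} Let $r'$ and $p'$ be the conjugate exponents. By duality, (\ref{const}) is equivalent to $\|\int h\,|\psi\rangle\langle\psi|\|_{r'}\le\kappa\|h\|_{p'}$ for all $h\ge0$. For finitely many positive operators $\hat F_i$ and $\hat G_i$,
\begin{equation}
\Big\|\sum_i\hat F_i\otimes\hat G_i\Big\|_{r'}\le\Big\|\sum_i\|\hat G_i\|_{r'}\hat F_i\Big\|_{r'} .
\label{kg}
\end{equation}
To see this, rescale so that $\|\hat G_i\|_{r'}=1$. Let $\hat X$ be the block row with entries $\hat F_i^{1/2}$, and let $\hat G=\bigoplus_i\hat I\otimes\hat G_i$. The Lieb--Thirring inequality gives
\[
\Tr[(\hat X\otimes\hat I)\hat G(\hat X^\dagger\otimes\hat I)]^{r'}\le\Tr[((\hat X^\dagger\hat X)^{r'}\otimes\hat I)\hat G^{r'}]=\Tr(\hat X^\dagger\hat X)^{r'}=\Tr\Big(\sum_i\hat F_i\Big)^{r'},
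\]
which is (\ref{kg}).

By density it suffices to treat $h=\sum_i1_{\Omega_i}\otimes h_i$, with disjoint sets $\Omega_i$ of finite measure. Apply (\ref{kg}) to $\hat F_i=\int_{\Omega_i}|\psi_1\rangle\langle\psi_1|$ and $\hat G_i=\int h_i|\psi_2\rangle\langle\psi_2|$. The dual bound for the second family, followed by that for the first, gives $\kappa_1\kappa_2\|h\|_{p'}$. \done

\head{Proof of Proposition 2} The ratio
\[
\lambda(a)\equiv\frac{\phi'(a)}{g'(a)}=1-\frac1{(1+a)\ln(1+1/a)}
\]
decreases strictly from $1$ to $0$ on $(0,\infty)$. Hence $t=a$ maximizes $\phi(t)-\lambda(a)g(t)$. Define $r(a)\in(1,p)$ by $p/r(a)=1+\gamma\lambda(a)$.

In (\ref{dep}) put $u=t/(1+t)$. Then $(1-u^r)/(1-u)=1+t(1-u^{r-1})\le e^{(r-1)\phi(t)}$. For $r=r(a)$ we have $(r-1)p/r=\gamma(1-\lambda(a))$, and so
\begin{equation}
\ln\kappa_{r(a)}^p\le\gamma\sup_t[\phi(t)-\lambda(a)g(t)]-\ln p\le\gamma[\phi(a)-\lambda(a)g(a)-1]+\gamma^2/2 .
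\label{one}
\end{equation}

Now consider group $s$, with Eve's amplitude $\beta=\sqrt{\zeta_s}\,\alpha_s$, and let $\hat A\ge0$ act on ${\cal H}_s$. With $b=\sqrt{y_s/(1+y_s)}$, the number-state expansion gives
\[
\langle\beta|\hat A|\beta\rangle=e^{\|\beta\|^2/y_s}\,\langle\beta/b|\hat A'|\beta/b\rangle,\qquad \hat A'=b^{\hat N_s}\hat A\,b^{\hat N_s}.
\]
The prefactor is $e^{n+o(n)}$. The definition of ${\cal H}_s$ gives $\|\hat A'\|_r\le e^{-n\phi(y_s)+o(n)}\|\hat A\|_r$. The density of $\beta/b$, relative to Lebesgue measure divided by $\pi^n$, is at most $(1+y_s)^{-n}e^{-n+o(n)}$. Normalizing the projected vector costs a factor $1+o(1)$. Apply Lemma~3 to the $n$ modes, and use (\ref{one}) with $a=x_s>0$. Collecting these factors,
\begin{equation}
\Ex\langle\psi_s|\hat A|\psi_s\rangle^p\le\exp\Big\{n\Big(-g(y_s)+\gamma[\phi(x_s)-\phi(y_s)-\lambda(x_s)g(x_s)]+\frac{\gamma^2}2\Big)+o(n)\Big\}\,\|\hat A\|_{r(x_s)}^p .
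\label{group}
\end{equation}

To combine the groups we need a common exponent, and we take $r(x)$, where $x$ is the level in (\ref{fill}). If $x_s\ne x$, then $x_s=y_s<x$, and H\"older's inequality with (\ref{typ}) gives
\[
\|\hat A\|_{r(x_s)}^p\le e^{n\gamma[\lambda(x_s)-\lambda(x)]g(x_s)+o(n)}\,\|\hat A\|_{r(x)}^p .
\]
So (\ref{group}) holds for every $s$ with $\lambda(x)$ and $r(x)$ in place of $\lambda(x_s)$ and $r(x_s)$. Apply Lemma~3 to the $k$ groups, and note that $\sum_s[\phi(x_s)-\phi(y_s)]=J-\chi_E$. For every $\hat A\ge0$ on $\cal H$ we obtain
\[
\Ex\langle\psi|\hat A|\psi\rangle^p\le\exp\Big\{n\Gamma-n\gamma\lambda(x)\sum_sg(x_s)+o(n)\Big\}\,\|\hat A\|_{r(x)}^p .
\]
Finally, $\|\hat A\|_{r(x)}^p\le({\rm rank}\,\hat A)^{\gamma\lambda(x)}\Tr\hat A^p$. By (\ref{fill}) and (\ref{typ}), the rank is at most $\min\{D_n,d\}\le\exp[n\sum_sg(x_s)+o(n)]$. This proves (\ref{prop2}), and with it the theorem. \done

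\section{Conclusion}

We have found the capacity of the noiseless bosonic wiretap channel, for uniform messages, at every size of the eavesdropper's quantum memory. The result covers one mode at every transmissivity, and finitely many parallel modes when none favors Eve. The formula of \cite{gse} is the large-memory case. With less memory, an optimal attack heterodynes just enough light for the rest to fit in storage, and coherent states remain optimal for Alice. We have not treated thermal noise, or multimode channels in which some modes favor Bob and others favor Eve. In both cases the comparison (\ref{each}) would have to be replaced.

\begin{thebibliography}{99}
\bibitem{gse} S. Guha, J. H. Shapiro, and B. I. Erkmen, ``Capacity of the bosonic wiretap channel and the entropy photon-number inequality,'' arXiv:0801.0841 (2008).
\bibitem{wq} M. M. Wilde and H. Qi, ``Energy-constrained private and quantum capacities of quantum channels,'' IEEE Trans. Inf. Theory {\bf 64}, 7802 (2018).
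\bibitem{epni} OpenAI, ``The entropy photon-number inequality,'' preprint, github.com/openai/math (2026).
\bibitem{wilde} M. M. Wilde, ``Strong converse for the quantum capacity of the pure-loss bosonic channel,'' arXiv:2609.16608 (2026).
\bibitem{pir} S. Pirandola, ``Exact quantum capacities of low-noise bosonic Gaussian channels,'' arXiv:2612.25094 (2026).
\bibitem{zhuang} Q. Zhuang, ``Near-optimality and exact optimality of thermal encoding over bosonic thermal-loss channels,'' arXiv:2612.27473 (2026).
\bibitem{holevo} A. S. Holevo, ``Gaussian maximizers for quantum Gaussian observables and ensembles,'' IEEE Trans. Inf. Theory {\bf 66}, 5634 (2020).
\bibitem{dhlst} D. P. DiVincenzo, M. Horodecki, D. W. Leung, J. A. Smolin, and B. M. Terhal, ``Locking classical correlations in quantum states,'' Phys. Rev. Lett. {\bf 92}, 067902 (2004).
\bibitem{enigma} S. Guha, P. Hayden, H. Krovi, S. Lloyd, C. Lupo, J. H. Shapiro, M. Takeoka, and M. M. Wilde, ``Quantum enigma machines and the locking capacity of a quantum channel,'' Phys. Rev. X {\bf 4}, 011016 (2014).
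\bibitem{winterlock} A. Winter, ``Weak locking capacity of quantum channels can be much larger than private capacity,'' J. Cryptology {\bf 30}, 1 (2017).
\bibitem{ll} C. Lupo and S. Lloyd, ``Continuous-variable quantum enigma machines for long-distance key distribution,'' Phys. Rev. A {\bf 92}, 062312 (2015).
\bibitem{krbm} R. K\"onig, R. Renner, A. Bariska, and U. Maurer, ``Small accessible quantum information does not imply security,'' Phys. Rev. Lett. {\bf 98}, 140502 (2007).
\bibitem{dfss} I. Damg{\aa}rd, S. Fehr, L. Salvail, and C. Schaffner, ``Cryptography in the bounded-quantum-storage model,'' SIAM J. Comput. {\bf 37}, 1865 (2008).
\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' Bell Syst. Tech. J. {\bf 54}, 1355 (1975).
\bibitem{devetak} I. Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' IEEE Trans. Inf. Theory {\bf 51}, 44 (2005).
\bibitem{cwy} N. Cai, A. Winter, and R. W. Yeung, ``Quantum privacy and quantum wiretap channels,'' Probl. Inf. Transm. {\bf 40}, 318 (2004).
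\bibitem{wintercont} A. Winter, ``Tight uniform continuity bounds for quantum entropies,'' Commun. Math. Phys. {\bf 347}, 291 (2016).
\bibitem{fhs} O. Fawzi, P. Hayden, and P. Sen, ``From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking,'' J. ACM {\bf 60}, 44 (2013).
\bibitem{rv} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' Commun. Pure Appl. Math. {\bf 61}, 1025 (2008).
\bibitem{tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' Found. Trends Mach. Learn. {\bf 8}, 1 (2015).
\bibitem{dpvr} A. De, C. Portmann, T. Vidick, and R. Renner, ``Trevisan's extractor in the presence of quantum side information,'' SIAM J. Comput. {\bf 41}, 915 (2012).
\bibitem{lt} M. Ledoux and M. Talagrand, {\em Probability in Banach Spaces} (Springer, 1991).
\bibitem{hn} M. Hayashi and H. Nagaoka, ``General formulas for capacity of classical-quantum channels,'' IEEE Trans. Inf. Theory {\bf 49}, 1753 (2003).
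\bibitem{ks} R. K\"onig and G. Smith, ``The entropy power inequality for quantum systems,'' IEEE Trans. Inf. Theory {\bf 60}, 1536 (2014).
\bibitem{eldan} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' Geom. Funct. Anal. {\bf 23}, 532 (2013).
\bibitem{dp} G. De Palma, ``The Wehrl entropy has Gaussian optimizers,'' Lett. Math. Phys. {\bf 108}, 97 (2018); arXiv:1703.02552.
\bibitem{king} C. King, ``Maximal $p$-norms of entanglement breaking channels,'' Quantum Inf. Comput. {\bf 3}, 186 (2003).
\end{thebibliography}

\end{document}
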